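# How Deep Must Normalized Attention Be? Long-Range Dependencies without Gradient Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention scores are normalized so that networks can be made deep, and networks are made deep so that they can capture long-range dependencies. We determine how much depth this takes when gradients may not explode. We consider softmax attention on any connected undirected graph, with a fixed score divisor and bounded products of query, key and value norms. Jacobians are measured in the degree-weighted Frobenius norm, width is unrestricted, and node-wise layers may depend on the node. Up to constants independent of the graph, the depth needed to copy a feature between two nodes equals their *Connes spectral distance*, and the depth needed to represent all differentiable 1-Lipschitz maps equals the diameter for this distance. For Transformers on $n$ tokens, both are $\Theta(\sqrt n)$. Commute time, a standard measure of over-squashing, does not determine this depth. These results follow from lower and upper bounds that hold for every linear task. Finally, we show that LipschitzNorm escapes the lower bound because its divisor depends on the input: on bounded signals, two of its Transformer layers suffice.

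## 1. Introduction

Dasoulas, Scaman and Virmaux (2021) observed that gradients explode in deep graph attention networks. They proposed LipschitzNorm, which divides the scores by norms of the queries, keys and values. They bounded the Lipschitz constant of one layer and reported improvements on tasks with long-range dependencies.

However, bounded scores keep every attention weight within a constant factor of uniform, so a node cannot single out one of many neighbors. The diluted signal can be amplified, but this brings large gradients back. It can also be accumulated over many layers. This raises a basic question: *with normalized attention and no gradient explosion, how many layers does a given dependency require?*

In this work, we answer this question on every connected undirected graph. Consider a network with $L$ attention layers, whose heads have a fixed divisor and are bounded in the sense of Sec. 3.2. Let $\Lambda$ bound the Jacobian of every block of consecutive layers. Let $S$ denote averaging over neighbors, and define

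$$\rho(s,t)=\sup\{h_t-h_s:\ h\in\mathbb R^V,\ \|hS-Sh\|\le1\},\tag{1}$$

where $h$ acts by multiplication. Our results are the following.

1. The sensitivity of the output at $t$ to the input at $s$ is $O(L\Lambda^2/\rho(s,t))$, whatever the width and the node-wise layers.
2. With node-dependent weights, depth $O(\rho(s,t))$ and $\Lambda=O(1)$ suffice to copy a feature exactly. Depth $O(\max\rho)$ suffices for every differentiable 1-Lipschitz map.
3. Every linear task $T$ has a seminorm $\|T\|_G$, given by a semidefinite program, that bounds the required depth from both sides.
4. On regular graphs and bounded signals, LipschitzNorm replaces $\rho$ by the hop distance.

The upper bounds concern representation, and we make no claim about training.

Sec. 2 discusses earlier work and Sec. 3 defines the model. Secs. 4 and 5 give the general lower and upper bounds. Sec. 6 applies them to long-range dependencies, and Sec. 7 treats LipschitzNorm. All proofs are in the supplementary material.

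## 2. Related Work

**Attention and Lipschitz Continuity:** Kim et al. (2021), Dasoulas et al. (2021) and Castin et al. (2024) study the Lipschitz constant of one layer. Furuya et al. (2026) prove a universality theorem for scalar-valued Lipschitz Transformers. Goujon (2026) and Murari et al. (2026) settle the vector-valued case for feedforward networks. These works do not determine the number of attention layers that a task needs. Hahn (2020) bounds the influence of one token by $O(1/n)$, with a constant exponential in depth. That argument can only force logarithmic depth.

**Depth and Over-squashing:** Following Alon and Yahav (2021), sensitivity has been bounded through powers of the adjacency matrix (Topping et al., 2022), effective resistance (Black et al., 2023) and commute time (Di Giovanni et al., 2023, 2024). These bounds depend on the sizes of the weights. Wave-like and norm-preserving layers are known to propagate information better than diffusive ones (Eliasof et al., 2021; Gravina et al., 2023; Kiani et al., 2024), and our construction is of this kind. To our knowledge, no earlier lower bound at bounded gradient norm is matched by a construction on every graph.

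**Origin of the Tools:** Eq. (1) is the distance of Connes (1989), with $S$ as the Dirac operator. Davies (1993) studied such distances on graphs. Our plan follows quantum query complexity, where a commutator bound is matched by an algorithm built from its dual (Reichardt, 2011; Belovs, 2015). Our seminorm is a variant of the relative $\gamma_2$-norm of Belovs, and the $\sqrt n$ law parallels quantum search (Grover, 1996; Bennett et al., 1997). Feeding an input in many small portions so that the error telescopes appears in Belovs and Yolcu (2023) and Murari et al. (2026). We also use Wittstock's factorization theorem (Paulsen, 2002) and an elementary form of the matrix completion of Parrott (1978).

## 3. Notations and Definitions

### 3.1 Basic Notations

Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ nodes, with a loop at every node. We write $u\sim v$ for adjacency, $d_v$ for the number of neighbors of $v$ including itself, $\Delta=\max_vd_v$, and $\operatorname{dist}$ for the hop distance. A Transformer corresponds to the complete graph.

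Signals $X=(x_v)_{v\in V}$ carry the norm

$$\|X\|^2=\sum_vd_v|x_v|^2,$$

where $|\cdot|$ is Euclidean. Operator norms, adjoints and Lipschitz constants refer to this norm. On regular graphs they agree with those for the Frobenius norm. The operator $(SX)_v=d_v^{-1}\sum_{u\sim v}x_u$ acts on each channel separately, is self-adjoint and has norm one. The projection $\Pi_v$ sets a signal to zero outside $v$.

### 3.2 Attention Models

A *network* $f=f_M\circ\dots\circ f_1$ has two kinds of layers.

**Node-wise Layers:** Each node applies its own arbitrary differentiable map to its state. This covers projections, feedforward blocks and token-wise normalization.

**Attention Layers:** One block of channels is left unchanged, which allows residual connections. Each head has its own query, key and value channels, and replaces them by

$$\operatorname{Att}_v=\sum_{u\sim v}p_{vu}w_u,\qquad p_{vu}=\frac{e^{\langle q_v,k_u\rangle/c}}{\sum_{u'\sim v}e^{\langle q_v,k_{u'}\rangle/c}}.\tag{2}$$

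The divisor $c>0$ is a fixed parameter, except in Sec. 7. Let $q_*,k_*,w_*$ be the largest norms of a query, a key and a value in the head. The network is *$\alpha$-bounded* at an input if every head satisfies

$$\max\{q_*k_*,\ q_*w_*,\ k_*w_*\}\le\alpha c.\tag{3}$$

LayerNorm followed by bounded projections gives (3) for some $\alpha$. Zero queries and keys give $\alpha=0$, and the head then computes $S$. The *depth* $L$ is the number of attention layers.

### 3.3 Gain and Sensitivity

Let $J_l$ be the Jacobian of $f_l$ along the forward pass from $X$. The *gain* at $X$ is

$$\Lambda=\max\Big\{1,\ \max_{i\le j}\|J_j\cdots J_i\|\Big\}.$$

Bounded gain means that gradients do not explode between any two layers. The *sensitivity* of $t$ to $s$ is $\|\Pi_t\,\mathbf Df_X\,\Pi_s\|$.

The *copy map* $C_{s\to t}$ outputs $\sqrt{d_s/d_t}\,x_s$ at $t$ and zero elsewhere. Its norm and its sensitivity are one.

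## 4. The Commutator Norm of Attention

The Lipschitz constant measures the size of a Jacobian. We need a quantity that measures how far it reaches.

Let $T$ be a linear map between signals, with blocks $T_{vu}$. For a family $h=(h_v)$ of complex square matrices of a common size, let $\partial_hT$ have blocks $T_{vu}\otimes(h_v-h_u)$. This is the commutator of multiplication by $h$ with $T\otimes I$. The *commutator norm* of $T$ is

$$\|T\|_G=\sup\{\|\partial_hT\|:\ \|\partial_hS\|\le1\},\tag{4}$$

where all matrix sizes are allowed. It is a seminorm, finite because $G$ is connected. It vanishes on node-wise maps, and $\|S\|_G=1$.

Set $\kappa=(1+2\alpha)e^{2\alpha}$.

**Lemma 1.** *If all heads of an attention layer satisfy (3), then its Jacobian satisfies $\|J\|_G\le\kappa$.*

The constant does not depend on the graph, the width or the number of heads. Commutators obey the product rule, so the contributions of the layers add up.

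**Theorem 1.** *If a network of depth $L$ is $\alpha$-bounded at $X$ and has gain $\Lambda$ there, then*

$$\|\mathbf Df_X\|_G\ \le\ \kappa\sum_{l\ \mathrm{attention}}\|J_M\cdots J_{l+1}\|\,\|J_{l-1}\cdots J_1\|\ \le\ \kappa L\Lambda^2.$$

The statement concerns a single input. It therefore also applies to ReLU networks wherever their layers are differentiable.

## 5. A Matching Construction

Our main result is that the commutator norm is the only obstruction for linear tasks.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $G$, every linear map $T$ with $\|T\|\le1$ and every $\varepsilon\in(0,1]$, some linear network $f$ with zero queries and keys satisfies*

$$\|f-T\|\le\varepsilon,\qquad \Lambda\le C,\qquad L\le30\,\frac{1+\|T\|_G}{\varepsilon}.$$

**The Network:** Every node stores its input $x$, two hidden vectors $z,p$ and an accumulator $y$. The last three start at zero. With node-wise matrices $B_{ij}$ and $K=S+B_{11}$, the network repeats $m$ times the updates

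$$\begin{aligned}y&\leftarrow y+m^{-1/2}B_{21}z,\\ p&\leftarrow p-\tfrac16\big(Kz+m^{-1/2}B_{12}x\big),\\ z&\leftarrow z+\tfrac16K^*p,\end{aligned}\tag{5}$$

in this order, and returns $y+B_{22}x$. This is a discretized wave equation driven by the input. Each round uses two attention layers, and all rounds share their weights.

**Complexity:** The matrices $B_{ij}$ are obtained from a semidefinite program of polynomial size whose value is $\|T\|_G$. With $a$ input and $b$ output channels, the width is $O(n^2(a+b))$.

Theorems 1 and 2 play the roles of the Bernstein and Jackson inequalities in polynomial approximation. To combine them, fix $\alpha\ge0$ and $\Lambda\ge2C$. Let $L_\varepsilon(T)$ be the least depth of a network that, at every input, is $\alpha$-bounded, has gain at most $\Lambda$ and has its Jacobian within $\varepsilon$ of $T$. Let

$$\gamma_\varepsilon(T)=\min\{\|T'\|_G:\ \|T'-T\|\le\varepsilon\}.$$

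**Corollary 1.** *For every linear $T$ with $\|T\|\le1$ and every $\varepsilon\in(0,1]$,*

$$\frac{\gamma_\varepsilon(T)}{\kappa\Lambda^2}\ \le\ L_\varepsilon(T)\ \le\ 120\,\frac{1+\gamma_{\varepsilon/2}(T)}{\varepsilon}.$$

## 6. Gradient Explosion and Long-Range Dependencies

The commutator norm of a copy map is the distance (1). For these maps the approximation error can be removed, and they can be combined to reach nonlinear tasks.

**Theorem 3.** *Let $s\ne t$, and let $D=\max_{u,v}\rho(u,v)$.*

1. *At any input where a network is $\alpha$-bounded, the sensitivity of $t$ to $s$ is at most $\kappa L\Lambda^2/\rho(s,t)$.*
2. *Some $0$-bounded network of depth at most $120\rho(s,t)$ and gain at most $2C$ equals $C_{s\to t}$.*
3. *Every differentiable 1-Lipschitz map between signals on $G$ equals a $0$-bounded network of depth at most $240D$ and gain at most $4C^2$.*

Thus, for fixed $\alpha$ and fixed $\Lambda\ge4C^2$, copying takes depth $\Theta(\rho(s,t))$ and universality takes depth $\Theta(D)$. The first part applies to any task in which one node's feature moves another node's output at unit rate, such as retrieving a value by its key.

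**Remark 1.** Other score functions gain at most a logarithm. Suppose only that the off-diagonal Jacobian blocks of each attention layer satisfy $\|J_{vu}\|\le\kappa/d_v$ for $u\sim v$, and vanish otherwise. For a suitable constant $\kappa$, this includes GAT with bounded values and bounded Lipschitz scores. Then part 1 holds with an extra factor $\lceil\log_2n\rceil$.

**Estimating the Distance:** Write $\operatorname{vol}A=\sum_{v\in A}d_v$, and let $\bar h_A$ be the unweighted mean of $h$ on $A$. The commute time is $\tau(s,t)=\operatorname{vol}(V)R(s,t)$, where $R$ is the effective resistance.

**Lemma 2.** *Let $h\in\mathbb R^V$ satisfy $\|\partial_hS\|\le1$. If every node of $A$ is adjacent to every node of $A'$, then*

$$|\bar h_A-\bar h_{A'}|\le\frac{\sqrt{\operatorname{vol}A\,\operatorname{vol}A'}}{|A|\,|A'|}.\tag{6}$$

*Moreover, $\operatorname{dist}\le\rho\le\min\{\Delta\operatorname{dist},\ \tau/2,\ \sqrt{\Delta\tau/2}\}$.*

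**Corollary 2.** *For $s\neq t$, the following estimates hold with absolute constants.*

| Graph | $\rho(s,t)$ |
|---|---|
| Complete graph on $n$ nodes | $\sqrt{2n}$ |
| Sliding window of radius $1\le r<n$ on $\{1,\dots,n\}$ | $\Theta(\sqrt r+\lvert s-t\rvert/r)$ |
| Path on $\{1,\dots,n\}$ plus one global node, with $s,t$ on the path | $\Theta(\min\{\lvert s-t\rvert,n^{1/3}\})$ |
| Two $k^2$-cliques joined by a perfect matching | $\Theta(k^2)$ |
| Two $k^2$-cliques joined by a complete $k\times k$ bipartite graph | $\Theta(k)$ |

*In the last two rows, $s$ and $t$ lie in different cliques, and $\tau(s,t)=\Theta(k^2)$ in both.*

The last two graphs have the same numbers of nodes and edges, and comparable degrees, hop distances and commute times. Yet one needs quadratically more layers than the other. None of these quantities can therefore determine the required depth.

## 7. The LipschitzNorm Divisor

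For query-key attention, LipschitzNorm uses the divisor

$$c=\max\{\|Q\|_Fk_*,\ \|Q\|_Fw_*,\ k_*w_*\},\qquad\|Q\|_F^2=\sum_u|q_u|^2.\tag{7}$$

On a graph, we take the sum and the maxima over the neighbors of the receiving node.

On the complete graph, freezing this divisor at its current value gives (3) with $\alpha=1$. Theorem 3 would then force $L\Lambda^2=\Omega(\sqrt n)$ for unit sensitivity. However, a single node can move the maximum in (7), and this changes the answer.

**Theorem 4.** *Let $G$ be regular, and let the heads use (7). On signals with entries in $[-1,1]$, there are networks with gain at most an absolute constant that compute exactly*

1. *the map $C_{s\to t}$, with depth $\operatorname{dist}(s,t)$;*
2. *any differentiable 1-Lipschitz map with output entries in $[-1,1]$, with depth at most twice the hop diameter.*

For Transformers, this gives two attention layers, against $\Theta(\sqrt n)$ for bounded heads with a fixed divisor. All attention weights still lie within a factor $e^2$ of uniform. The sender encodes its feature in the norm of its value, which sets the temperature of the receiver's softmax.

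## 8. Conclusion

For bounded attention with a fixed divisor and bounded gain, we showed that the depth of a linear task is controlled from both sides by its commutator norm. Long-range dependencies are therefore measured by the spectral distance. LipschitzNorm can be polynomially faster, because its divisor carries information.

Our constructions use node-dependent layers and large width. It remains open what constant width can achieve, and whether Theorem 1 has a converse for each individual nonlinear task.

# Supplementary Material

## 9. Proofs

### 9.1 Proof of Lemma 1

Multiplication by $h$ commutes with node-wise linear maps. Hence, for node-wise $U,W$,

$$\|USW\|_G\le\|U\|\,\|W\|.\tag{8}$$

The Jacobian of the layer is a direct sum, over channels, of an identity and the Jacobians of the heads. The commutator norm of a direct sum is the maximum over its summands, so it suffices to treat one head. Differentiating (2) gives

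$$\delta\!\operatorname{Att}_v=E_v\,\delta q_v+\sum_{u\sim v}p_{vu}\Big(\delta w_u+\frac{w_u\langle q_v,\delta k_u\rangle}c-\frac{\operatorname{Att}_v\langle q_v,\delta k_u\rangle}c\Big)\tag{9}$$

for some matrices $E_v$. The first term is node-wise and does not contribute.

By (3), we can write $\langle q_v,k_u\rangle/c=\langle q'_v,k'_u\rangle$ with $|q'_v|,|k'_u|\le\sqrt\alpha$. The feature map $x\mapsto(x^{\otimes j}/\sqrt{j!})_{j\ge0}$ expresses $e^{\langle q'_v,k'_u\rangle}$ as an inner product of vectors of norm at most $e^{\alpha/2}$. The denominator in (2) is at least $d_ve^{-\alpha}$. Therefore, for $u\sim v$,

$$p_{vu}=\langle\xi_v,\zeta_u\rangle/d_v,\qquad\max_v|\xi_v|\,\max_u|\zeta_u|\le e^{2\alpha}.$$

An operator with blocks $p_{vu}A_vA'_u$ on the edges then equals $USW$, with $U_v=\xi_v^\top\otimes A_v$ and $W_u=\zeta_u\otimes A'_u$. By (8), its commutator norm is at most $e^{2\alpha}\max\|A_v\|\max\|A'_u\|$.

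The three remaining terms of (9) have this form, with $(A_v,A'_u)$ equal to

$$(I,I),\qquad(I\otimes q_v^\top/c,\ w_u\otimes I),\qquad(-\operatorname{Att}_vq_v^\top/c,\ I).$$

Since $|\operatorname{Att}_v|\le w_*$, the products of the maxima are at most $1$, $\alpha$ and $\alpha$. Summing gives $\kappa$. ∎

### 9.2 Proof of Theorem 1

Omitting tensor products with the identity, the product rule for commutators reads

$$\partial_h(J_M\cdots J_1)=\sum_lJ_M\cdots J_{l+1}\,(\partial_hJ_l)\,J_{l-1}\cdots J_1.\tag{10}$$

The terms of node-wise layers vanish. If $\|\partial_hS\|\le1$, Lemma 1 gives $\|\partial_hJ_l\|\le\kappa$ for the others. Taking norms gives the result. ∎

### 9.3 Proof of Theorem 2

Let $\gamma=\|T\|_G$, and write $[A,A']=AA'-A'A$.

**Step 1: Factorization.** We use Wittstock's theorem in the following form (Paulsen, 2002, Theorems 8.2 and 8.4).

> Let $\mathcal S$ be a linear space of operators on a finite-dimensional complex Hilbert space. Let $\Theta$ map $\mathcal S$ linearly to operators between two such spaces. Suppose that $\|\sum_i\Theta(A_i)\otimes h_i\|\le\gamma\|\sum_iA_i\otimes h_i\|$ for all $A_i\in\mathcal S$ and all square matrices $h_i$ of a common size. Then $\Theta(A)=\Psi_0^*(A\otimes I)\Phi_0$ for some operators with $\|\Phi_0\|,\|\Psi_0\|\le\sqrt\gamma$.

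We have $\partial_hT=\sum_v[\Pi_v,T]\otimes h_v$. Since $G$ is connected, $\partial_hS=0$ only for constant $h$, and then $\partial_hT=0$. Thus $[\Pi_v,S]\mapsto[\Pi_v,T]$ defines a linear map $\Theta$, and (4) is the hypothesis of the theorem. We obtain

$$[\Pi_v,T]=\Psi_0^*[\Pi_v,S]\Phi_0\qquad\text{for all }v.\tag{11}$$

Here $\Phi_0$ and $\Psi_0$ map input and output signals, respectively, to signals with a common set of channels. We may take them real: take the real part of (11), and store real and imaginary parts in separate channels.

Conversely, (11) implies $\|T\|_G\le\|\Phi_0\|\|\Psi_0\|$. So $\gamma$ is the least number for which (11) holds with $\Phi_0^*\Phi_0\preceq\gamma I$ and $\Psi_0^*\Psi_0\preceq\gamma I$. This is a semidefinite program in the Gram matrix of the vectors $(\Phi_0e_i)_v$ and $(\Psi_0e_j)_v$, where $e_i,e_j$ range over bases.

**Step 2: Padding.** We add channels so that the node-wise matrices of Step 3 will be bounded. Define

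$$\Phi=\big(2^{-j}S^j\Phi_0,\ 2^{-j}S^jT\big)_{j\ge0},\qquad\Psi=\big(2^{-j}S^j\Psi_0,\ 2^{-j}S^jT^*\big)_{j\ge0}.$$

We place these in a common channel space. The components $\Phi_0$ and $\Psi_0$ at $j=0$ share their channels, and every other component has its own. Since $S$ and $\Pi_v$ do not mix channels, (11) holds for $\Phi,\Psi$. Also,

$$\|\Phi\|^2,\ \|\Psi\|^2\le\tfrac43(1+\gamma).\tag{12}$$

Applying $S$ shifts the index $j$, so $|(S\Phi x)_v|\le2|(\Phi x)_v|$. Moreover, $Tx$ is a component of $\Phi x$. The same reasoning applies to $\Psi$. Hence, for all $x,y,v$,

$$\begin{aligned}|(S\Phi x)_v|^2+|(Tx)_v|^2&\le5|(\Phi x)_v|^2,\\ |(S\Psi y)_v|^2+|(T^*y)_v|^2&\le5|(\Psi y)_v|^2.\end{aligned}\tag{13}$$

Finally, we restrict the channel space to the span of all vectors $(\Phi x)_v$ and $(\Psi y)_v$. It has dimension at most $n^2(a+b)$ and contains their neighborhood averages.

**Step 3: Node-wise matrices.** Fix $v$, and define the linear maps

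$$\begin{aligned}Ux&=((\Phi x)_v,\ x_v),&Wx&=(-(S\Phi x)_v,\ (Tx)_v),\\ U'y&=((\Psi y)_v,\ y_v),&W'y&=(-(S\Psi y)_v,\ (T^*y)_v).\end{aligned}$$

Since $S$ is self-adjoint,

$$d_v\big(\langle U'y,Wx\rangle-\langle W'y,Ux\rangle\big)=\big\langle y,\ ([\Pi_v,T]-\Psi^*[\Pi_v,S]\Phi)x\big\rangle=0.\tag{14}$$

By (13), there are matrices $N,N'$ of norm at most $\sqrt5$ with $NU=W$ and $N'U'=W'$. We choose $N=NP$, where $P$ is the orthogonal projection onto the range of $U$. Set

$$B_v=N+N'^\top(I-P).$$

Then $\|B_v\|\le2\sqrt5<5$ and $B_vU=W$. The vector $N^\top U'y$ lies in the range of $U$. By (14), it has the same inner product as $W'y$ with every $Ux$, so it equals $PW'y$. Therefore $B_v^\top U'=PW'+(I-P)W'=W'$.

Assemble the $B_v$ into a node-wise operator with blocks $B_{11},B_{12},B_{21},B_{22}$, and let $K=S+B_{11}$. Then $\|K\|\le6$. The identities $B_vU=W$ and $B_v^\top U'=W'$ give

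$$K\Phi+B_{12}=0,\qquad B_{21}\Phi+B_{22}=T,\qquad B_{21}=-\Psi^*K.\tag{15}$$

**Step 4: Dynamics.** Let $m=\lceil14(1+\gamma)/\varepsilon\rceil$ and $\sigma=m^{-1/2}$. By (12), $\sigma\|\Phi\|\le1$ and $\sigma\|\Psi\|\le1$.

Run (5) from an arbitrary state. Put $e=z-\sigma\Phi x$ and $A=K/6$. By the first identity in (15), one round acts as

$$p'=p-Ae,\qquad e'=e+A^*p'.$$

The quantity $\|e\|^2+\|p\|^2-\langle p,Ae\rangle$ is conserved, because it equals $\|p'\|^2+\langle e,e'\rangle$ both before and after the round. As $\|A\|\le1$, it lies between $\frac12$ and $\frac32$ times $\|e\|^2+\|p\|^2$. After any number $j$ of rounds, we therefore have

$$\|(e_j,p_j)\|\le\sqrt3\,\|(e_0,p_0)\|.\tag{16}$$

By the other two identities in (15), the increment of $y$ in one round is

$$\sigma B_{21}z=\sigma^2(T-B_{22})x-\sigma\Psi^*Ke=\tfrac1m(T-B_{22})x+6\sigma\Psi^*(p'-p).$$

The last term telescopes, so

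$$y_j=y_0+\tfrac jm(T-B_{22})x+6\sigma\Psi^*(p_j-p_0).\tag{17}$$

**Step 5: Error, gain and depth.** The network starts from $y_0=p_0=0$ and $e_0=-\sigma\Phi x$. By (17), its output is $Tx+6\sigma\Psi^*p_m$. By (12) and (16),

$$\|f-T\|\le\frac{6\sqrt3\,\|\Phi\|\|\Psi\|}m\le\frac{8\sqrt3\,(1+\gamma)}m\le\varepsilon.$$

Eqs. (16) and (17) hold for arbitrary initial states. Since $\sigma\Phi$ and $\sigma\Psi$ are contractions, any $j\le m$ complete rounds form a linear map of $(x,z,p,y)$ whose norm is at most an absolute constant.

Each round consists of a bounded number of layers of bounded norm: duplicate $z$, average the duplicate, update node-wise, then do the same for $p$. Any block of consecutive layers consists of complete rounds and a bounded number of further layers. The gain is thus at most an absolute constant $C$. The depth is $2m\le30(1+\gamma)/\varepsilon$. ∎

### 9.4 Proof of Corollary 1

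For the lower bound, take $T'=\mathbf Df_X$ and apply Theorem 1. For the upper bound, let $T'$ attain $\gamma_{\varepsilon/2}(T)$. Apply Theorem 2 to $T'/2$ with accuracy $\varepsilon/4$, and double the output. ∎

### 9.5 Proof of Theorem 3 and Remark 1

**Part 1.** For real scalar $h$, we have $\Pi_t(\partial_hT)\Pi_s=(h_t-h_s)\Pi_tT\Pi_s$. Thus $\rho(s,t)\|\Pi_tT\Pi_s\|\le\|T\|_G$. Apply Theorem 1 to $T=\mathbf Df_X$.

**Part 2.** We first check that $\|C_{s\to t}\|_G=\rho(s,t)$. We have $\|\partial_hC_{s\to t}\|=\|h_t-h_s\|$. For unit vectors $\xi,\eta$, the real function $h'_v=\operatorname{Re}\langle\eta,h_v\xi\rangle$ satisfies $\|\partial_{h'}S\|\le\|\partial_hS\|$. A suitable choice of $\xi,\eta$ gives $h'_t-h'_s=\|h_t-h_s\|$. So real scalar $h$ suffice in (4), which proves the equality.

Apply Theorem 2 to the one-channel copy map with $\varepsilon=1/2$. Since $\rho(s,t)\ge1$ by Lemma 2, the depth is at most $120\rho(s,t)$. The network $\Pi_tf\Pi_s$ equals $\lambda C_{s\to t}$ for some $\lambda\in[1/2,3/2]$. Dividing by $\lambda$ at most doubles the gain. Several channels are copied in parallel.

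**Part 3.** Fix a node $o$. Give each node $v$ its own group of channels, and run all copies $C_{v\to o}$ in parallel, padding with identities. The copy $C_{o\to o}=\Pi_o$ is node-wise. The Jacobians are direct sums, so the gain is at most $2C$.

This stage maps the input isometrically onto a signal supported at $o$. In these coordinates the target is a 1-Lipschitz node-wise map at $o$, which we apply. The copies $C_{o\to v}$ then distribute the output. The total depth is at most $240D$, and the gain is at most $(2C)^2$.

**Remark 1.** For real scalar $h$, the hypothesis gives $\|\partial_hJ\|\le\kappa\|Z\|$, where $Z$ is the entrywise absolute value of $\partial_hS$. Sort the nodes by $h$ and bisect the list recursively. This produces $\lceil\log_2n\rceil$ levels of sibling intervals $I<I'$, and

$$Z=\sum_{\text{levels}}\ \sum_{I<I'}\big(\Pi_{I'}(\partial_hS)\Pi_I-\Pi_I(\partial_hS)\Pi_{I'}\big),\qquad\Pi_I=\sum_{v\in I}\Pi_v.$$

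Within one level, the blocks have orthogonal domains and orthogonal ranges. Each level thus has norm at most $\|\partial_hS\|$. Insert this bound in (10) and argue as in part 1. ∎

### 9.6 Proof of Lemma 2

For real scalar signals $\varphi,\psi$,

$$\langle\psi,(\partial_hS)\varphi\rangle=\sum_v\sum_{u\sim v}(h_v-h_u)\psi_v\varphi_u=\sum_{\text{edges }uv}(h_v-h_u)(\psi_v\varphi_u-\psi_u\varphi_v).\tag{18}$$

Taking the indicators of $A$ and $A'$ gives (6). For singletons, (6) gives $|h_v-h_u|\le\Delta$ on every edge, so $\rho\le\Delta\operatorname{dist}$. For $h=\operatorname{dist}(s,\cdot)$, the entries of $\partial_hS$ are dominated in absolute value by those of $S$, so $\rho\ge\operatorname{dist}$.

Now let $\|\partial_hS\|\le1$ and $\ell=h_t-h_s>0$. We use the Dirichlet principle, which states that $\sum_{\text{edges}}(g_v-g_u)^2\ge(g_t-g_s)^2/R(s,t)$ for every $g$.

Take $\varphi=1$, and let $\psi$ be $h-(h_s+h_t)/2$ clipped to $[-\ell/2,\ell/2]$. Then (18) is at least $\sum_{\text{edges}}(\psi_v-\psi_u)^2\ge\ell^2/R$, while $\|\varphi\|\|\psi\|\le\ell\operatorname{vol}(V)/2$. Hence $\ell\le\tau/2$.

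Next take $\varphi=\cos(\omega h)$ and $\psi=\sin(\omega h)$, with $\omega=\pi/(2\Delta)$. Each edge contributes

$$(h_v-h_u)\sin(\omega(h_v-h_u))\ge(h_v-h_u)^2/\Delta.$$

Since $\|\varphi\|\|\psi\|\le\operatorname{vol}(V)/2$, we get $\ell^2\le\Delta\tau/2$. ∎

### 9.7 Proof of Corollary 2

If $h$ is the indicator of $t$, then $\|\partial_hS\|^2=\sum_{u\sim t,\,u\ne t}(d_td_u)^{-1}$. Hence, on every graph,

$$\rho(s,t)\ge\sqrt{\min\nolimits_ud_u}.\tag{19}$$

In the upper bounds below, $h$ satisfies $\|\partial_hS\|\le1$.

**Complete graph.** We may center $h$. Then $\partial_hS=(h\mathbf 1^\top-\mathbf 1h^\top)/n$ has norm $|h|/\sqrt n$. The largest value of $(h_t-h_s)/|h|$ is $\sqrt2$.

**Sliding window.** Degrees lie in $[r+1,2r+1]$. The lower bound follows from (19) and $\rho\ge\operatorname{dist}$.

For the upper bound, connect $\{s\}$ to $\{t\}$ through $O(1+|s-t|/r)$ intervals of $\lceil r/2\rceil$ nodes, each shifted from the previous one by at most its length. Consecutive sets are completely joined. By (6), the two end steps cost $O(\sqrt r)$ and every other step costs $O(1)$.

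**Global node.** Let $k=\min\{|s-t|,\lfloor n^{1/3}\rfloor\}$. Take $h_v=\max\{k-|v-s|,0\}$ on the path, and zero at the global node $o$. Path edges contribute at most $1$ to $\|\partial_hS\|$. Edges at $o$ contribute at most $(\sum_vh_v^2/n)^{1/2}\le1$. Thus $\rho\ge k/2$.

For the upper bound, $h$ varies by at most $4$ along a path edge, so $\rho\le4|s-t|$. Let $I$ be an interval of $k'=\lceil n^{1/3}\rceil$ nodes containing $s$. Then $|h_s-\bar h_I|\le4k'$, and (6) gives $|\bar h_I-h_o|\le2\sqrt{(n+1)/k'}$. Both are $O(n^{1/3})$, and the same holds for $t$.

**Two cliques.** All degrees are $\Theta(k^2)$. With the matching, the indicator $h$ of one clique has $\|\partial_hS\|=1/(k^2+1)$, which gives the lower bound. The upper bound is $\rho\le2\Delta$.

With the bipartite graph, the lower bound is (19). For the upper bound, apply (6) along the following chain: $\{s\}$, its clique, the two sides of the bipartite graph, the other clique, $\{t\}$. Each step costs $O(k)$.

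In both graphs, $\operatorname{vol}V=\Theta(k^4)$ and $R\ge1/d_s$. Spread a unit flow uniformly along the chain above, or along the matching in place of its middle steps. This flow has energy $O(k^{-2})$. Hence $R=\Theta(k^{-2})$ and $\tau=\Theta(k^2)$. ∎

### 9.8 Proof of Theorem 4

We first send a scalar $z\in[-1,1]$ from a node $s$ to an adjacent node $t\ne s$. Let $d\ge2$ be the degree. Fix signs $\eta_u\in\{\pm1\}$ such that $\lceil d/2\rceil$ neighbors of $t$ are positive. A node-wise encoder sets

$$q_t=2,\quad q_u=0\ (u\ne t),\qquad k_u=\eta_u,\qquad w_s=(\eta_s,z+2),\quad w_u=(\eta_u,0)\ (u\ne s).$$

Let $r(z)=|w_s|=\sqrt{1+(z+2)^2}\in[\sqrt2,\sqrt{10}]$. At $t$, the three products in (7) are $2$, $2r(z)$ and $r(z)$. The scores are therefore $\eta_u/r(z)$, and the first coordinate of $\operatorname{Att}_t$ is

$$\chi(z)=\tanh\Big(\beta+\frac1{r(z)}\Big),\qquad\beta=\frac12\log\frac{\lceil d/2\rceil}{\lfloor d/2\rfloor}\in\Big[0,\frac{\log2}2\Big].$$

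On $[-1,1]$, $|\chi'|$ lies between two positive absolute constants. A node-wise decoder applies a differentiable extension of $\chi^{-1}$ at $t$ and outputs zero elsewhere. The three layers together equal $C_{s\to t}$.

The encoder and decoder have bounded Jacobians. We check the attention layer at the states that occur.

- At $v\ne t$, the query is zero, and the divisor is locally Lipschitz and at least one. The output is thus differentiable. Its derivative is $(S\,\delta w)_v$ plus a bounded multiple of $\delta q_v$.
- At $t$, the divisor equals $\|Q\|_F|w_s|$ near the state, since the relevant maxima are strict. Its gradient is bounded, and so is the derivative of $\operatorname{Att}_t$ with respect to it. The remaining terms are those of (9), which are bounded because $\sum_up_{tu}=1$ and all queries, keys and values are bounded.

The Jacobian is therefore the sum of an averaging operator, a bounded node-wise operator and one bounded block row. As $G$ is regular, its norm is at most an absolute constant.

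Repeat this construction along a shortest path. Consecutive complete hops form a copy map, whose Jacobian has norm one. Any block of layers consists of complete hops and at most four other layers, so the gain is bounded. This proves part 1.

For part 2, use one head per transmitted scalar. Gather the input at one node, apply the target there, and distribute the output, as in the proof of Theorem 3. ∎
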